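# SHARP MODEL SELECTION CONSISTENCY OF VARIATIONAL BAYES FOR HIGH-DIMENSIONAL STRUCTURED MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Variational Bayes (VB) with spike-and-slab priors is a fast way to select prognostic and predictive covariates in structured mixture models. Its known selection guarantee needs a prior tuned to the unknown model size $s_0$ and signals much larger than $\sqrt{s_0\log p/n}$. We remove both requirements. For priors depending only on $(n,p)$, signals of order $\sqrt{\log(np)/n}$ suffice, and the expected VB mass of wrong models decays polynomially. For weakly correlated covariates, VB comes within any factor $1+\varepsilon$ of the information-theoretic threshold for exact recovery. A counterexample shows that our sparsity condition $s_0^2\log(np)=o(n)$ is sharp in order. The results hold on the whole parameter space, allow an unknown noise variance, and cover the data-augmented objective used in computation.

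*Key words and phrases:* Beta-min condition, exact recovery, model selection consistency, spike-and-slab prior, variational Bayes.

## 1. Introduction

Structured mixture models describe a population with latent subgroups that respond differently to a treatment (Shen and He, 2015). Prognostic covariates act on the response, and predictive covariates act on subgroup membership. When both sets are large, the active covariates can be selected with a spike-and-slab prior, using either the exact posterior (Zhang et al., 2025) or its mean-field VB approximation (Zhang and Shen, 2025).

The closest result to ours is Theorem 2 of Zhang and Shen (2025). It assumes a slab variance $\tau^2$ and true coefficients satisfying
$$n\tau^2\asymp(n\vee p^2)^{1+c_0\kappa_ns_0},\qquad \min_{j\in S_0}|\theta_{0j}|\ge\kappa_n\sqrt{s_0\log p/n},\tag{1.1}$$
where $S_0$ is the true model, $s_0=|S_0|$ and $c_0>0$. It bounds the expected VB mass of wrong models inside an $\ell_1$-ball around the truth by $O(1/\kappa_n)+o(1)$. Consistency thus requires $\kappa_n\to\infty$ and a prior that depends on $s_0$.

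Recent results for linear regression have related restrictions. Li, Golub and Lu (2026) prove VB selection consistency when $s_0=o(\log p)$. Yang et al. (2026) assume bounded $s_0$ and a slab variance with a diverging exponent. Huang, Zhang and Zhang (2026) bound the $F_1$-score of a thresholded VB mean. Earlier, Huang, Wang and Liang (2016) and Ormerod, You and Müller (2017) proved consistency of particular algorithms. For exact posteriors in generalized linear models, Lee, Chae and Martin (2024) reach the signal order $\sqrt{\log p/n}$.

The usual passage from the posterior to VB divides their Kullback–Leibler (KL) divergence by the exponent of a posterior tail bound (Ray and Szabó, 2022, Theorem 5). For correlated covariates this divergence can be of order $s_0$, while one false inclusion costs only order $\log p$. We instead compare the optimal evidence lower bounds (ELBOs) of different models directly. The mean-field losses of shared coordinates then cancel. This gives three results.

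1. VB selects the true model with signals of order $\sqrt{\log(np)/n}$ and a prior free of $s_0$. The error is polynomially small, and VB contracts at the oracle rate $\sqrt{s_0/n}$.
2. Under weak correlation, VB attains the exact-recovery threshold of the mixture model up to any factor $1+\varepsilon$. The threshold has the form found for the Gaussian sequence model by Butucea et al. (2018).
3. Selection can fail when $s_0^2\log(np)/n\to\infty$, even for an orthogonal $\pm1$ design.

Section 2 defines the model and two variational objectives. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Materials below.

## 2. Problem Setup

### 2.1 Structured mixture model

The covariates $z_i\in\mathbb R^{p_Z}$, $x_i\in\mathbb R^{p_X}$ and treatments $t_i\in\{0,1\}$ are fixed, and $p=p_Z+p_X$. The responses $y_1,\dots,y_n$ are independent with densities
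$$\pi(x_i^T\gamma)\,\varphi(y-z_i^T\beta-t_i\alpha_1)+\{1-\pi(x_i^T\gamma)\}\,\varphi(y-z_i^T\beta-t_i\alpha_2),\tag{2.1}$$
where $\pi(u)=1/(1+e^{-u})$ and $\varphi$ is the standard normal density. The parameter is $\theta=(\beta,\gamma,\alpha)\in\mathbb R^{p+2}$, its true value is $\theta_0$, and the likelihood is $L_n(\theta)$. Exchanging labels maps $\theta$ to $\theta^\sharp=(\beta,-\gamma,\alpha_2,\alpha_1)$ and leaves (2.1) unchanged.

### 2.2 Spike-and-slab prior

Under the prior $\Pi$ the coordinates are independent, with $\theta_j\sim qN(0,\tau^2)+(1-q)\delta_0$ for $j\le p$ and $\alpha_k\sim N(0,\sigma_\alpha^2)$ for a fixed $\sigma_\alpha$. The effective cost of including a covariate is
$$\lambda=\log\{\sqrt n\,\tau(1-q)/q\}.$$

### 2.3 Variational Bayesian approximations

The family $\mathcal Q$ consists of product laws with factors $\eta_jN(\mu_j,v_j)+(1-\eta_j)\delta_0$, $\eta_j\in[0,1]$, for $j\le p$, and Gaussian factors for $\alpha_1,\alpha_2$. Put $\ell(\theta)=\log\{L_n(\theta)/L_n(\theta_0)\}$. Up to a constant, the negative ELBO is
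$$F(Q)=\mathrm{KL}(Q\|\Pi)+G(Q).$$
The *marginal* objective, analyzed by Zhang and Shen (2025), has $G=G_M:=-E_Q\ell$.

Their algorithm uses an *augmented* objective, with labels $\delta_i\in\{0,1\}$, Pólya–Gamma variables $\omega_i$, and
$$L_n(\theta,\delta,\omega)=\prod_i\tfrac12\varphi(y_i-z_i^T\beta-t_i\alpha_{2-\delta_i})\,e^{(\delta_i-1/2)x_i^T\gamma-\omega_i(x_i^T\gamma)^2/2}\,p_{\rm PG}(\omega_i).$$
Here $\int e^{-a\omega/2}p_{\rm PG}(\omega)\,d\omega=1/\cosh(\sqrt a/2)$ (Polson, Scott and Windle, 2013). In this case
$$G=G_A:=\log L_n(\theta_0)-\sup_{\tilde q}E_{Q\otimes\tilde q}\log\{L_n(\theta,\delta,\omega)/\tilde q(\delta,\omega)\},$$
where $\tilde q$ ranges over products of Bernoulli and $\mathrm{PG}(1,c_i)$ laws. Jensen's inequality gives $G_A\ge G_M$.

**Every result below holds for both objectives.** The VB posterior $Q^*$ is any measurable element of $\mathcal Q$ with $F(Q^*)\le\inf_{\mathcal Q}F+e^{-\lambda}$. In particular, it may be any minimizer.

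## 3. Variational Bayes Model Selection at the Optimal Signal Strength

### 3.1 Notations

Let $S\subseteq[p]=\{1,\dots,p\}$ be the active set of $\theta$, and let $\bar S$ be $S$ together with the indices of $\alpha$. Write $I=\bar S_0$ and assume $s_0\ge1$. Let $X_S,Z_S$ be the design columns in $S$, $T=(t_1,\dots,t_n)^T$, and $\tilde Z_S=(Z_S,T)$.

Let $J$ be the Fisher information of the whole sample at $\theta_0$. For $A\subseteq[p]\setminus S_0$, put $J_{A|I}=J_{AA}-J_{AI}J_{II}^{-1}J_{IA}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathrm{dist}(\theta,\theta_0)=\|\theta-\theta_0\|\wedge\|\theta^\sharp-\theta_0\|$. Limits are taken along arbitrary sequences of designs, priors and parameters satisfying the stated conditions with a fixed constant $K$.

### 3.2 Selection consistency under known variance

**Condition 1** (Design and true parameter). *(i) $|x_{ij}|$, $|z_{ij}|$ and $|x_i^T\gamma_0|$ are at most $K$. (ii) $|\alpha_{01}-\alpha_{02}|\ge1/K$, $\|\alpha_0\|_\infty\le K$ and $\max_{j\le p}|\theta_{0j}|\le K\tau$.*

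**Condition 2** (Restricted eigenvalue). *For an integer $m=m_n$ and all $|S|\le m+s_0$, the eigenvalues of $\tilde Z_S^T\tilde Z_S/n$, $X_S^TX_S/n$ and $X_S^T\mathrm{diag}(T)X_S/n$ lie in $[1/K,K]$.*

The separation of the treatment effects and the eigenvalue bound on treated units are not stated in Zhang and Shen (2025). Some such assumptions are unavoidable, because the law of $y_i$ does not involve $\gamma_0$ when $t_i=0$ or $\alpha_{01}=\alpha_{02}$.

**Condition 3** (Prior and sparsity). *$\tau\ge1$, $q\le1/2$, $\lambda\ge\log p$, and*
$$m^2\lambda=o(n),\qquad pq=o(m),\qquad s_0\lambda=o\big(m\log\{m/(pq)\}\big).$$

**Remark 1.** If $\log\{\sqrt n/(pq)\}\gtrsim\lambda$, a suitable $m$ exists as soon as
$$s_0^2\lambda=o(n).\tag{3.1}$$
Take $m=\lceil\{(s_0^2\lambda/n)^{1/4}\vee\lambda^{-1}\}\sqrt{n/\lambda}\,\rceil$. This covers every prior with $\tau=1$, $q\le1/2$ and $\lambda\ge(1+\varepsilon)\log p$ for a fixed $\varepsilon>0$. When $\log p=O(\log n)$, it also covers
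$$q\asymp1/p,\qquad n\tau^2\asymp(n\vee p^2)^{1+c_0},\tag{3.2}$$
the prior for which Zhang and Shen (2025) prove contraction but not selection. For (3.2) with arbitrary $p$, one can take $m=\lceil s_0\lambda\rceil$ if $s_0^2\lambda^3=o(n)$.

Let $\mathcal Q_S\subset\mathcal Q$ be the product Gaussian laws on the coordinates $\bar S$. Define
$$F_S=\inf_{\mathcal Q_S}F,\qquad \Sigma=\sum_{S\ne S_0}e^{F_{S_0}-F_S}.$$

**Lemma 1.** *For every data set, $Q^*(S\ne S_0)\le e^2\Sigma+e^{-\lambda}$.*

The weights $e^{-F_S}$ are those of adaptive VB (Ohn and Lin, 2024; see also Li, Golub and Lu, 2026, Proposition 3). Lemma 1 shows that they also control the mean-field optimizer, whose law on models is forced to be a product.

**Theorem 1.** *Assume Conditions 1–3 and fix $\rho\in(0,1)$. There is $C_0$, depending only on $K$, such that if*
$$\min_{j\in S_0}|\theta_{0j}|\ge C_0\sqrt{\frac{\lambda}{(1-\rho)n}},$$
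*then*
$$\mathbb E_{\theta_0}Q^*(S\ne S_0)\le p\,e^{-\rho\lambda+o(\lambda)}.$$
*If also $\limsup(\log p)/\lambda<\rho$, this bound tends to zero, and for every $M_n\to\infty$,*
$$\mathbb E_{\theta_0}Q^*\big\{\mathrm{dist}(\theta,\theta_0)>M_n\sqrt{s_0/n}\big\}\to0.$$

**Remark 2.** For the prior (3.2), take $\rho>2/(2+c_0)$. Signals of size $C\sqrt{\log(np)/n}$ then give
$$\mathbb E_{\theta_0}Q^*(S\ne S_0)=o\{1/(\sqrt n\vee p)\}.$$
The flat slab in (1.1) is no longer needed, and for $\log n=O(\log p)$ the required signal falls by a factor of order $\kappa_n\sqrt{s_0}$. The event is also no longer restricted to a ball around $\theta_0$. That restriction matters, since exchanging labels can move an optimizer out of the ball.

Theorem 1 follows from a version with explicit constants.

**Theorem 2.** *Assume Conditions 1–3 and fix $\rho\in(0,1)$. Let $w_j>0$, $j\in S_0$, satisfy*
$$u^TJu\ge\rho\,u_A^TJ_{A|I}u_A+\sum_{j\in S_0}w_ju_j^2\tag{3.3}$$
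*for all $A\subseteq[p]\setminus S_0$ with $|A|\le m$ and all $u$ supported on $A\cup I$. If $\nu_j\in[0,\lambda]$ and*
$$\sqrt{w_j}\,|\theta_{0j}|\ge\sqrt{2\lambda}+\sqrt{2\nu_j}\qquad(j\in S_0),$$
*then*
$$\mathbb E_{\theta_0}Q^*(S\ne S_0)\le e^{o(\lambda)}\Big(pe^{-\rho\lambda}+\sum_{j\in S_0}e^{-\nu_j}\Big).$$

### 3.3 Sharpness of the conditions

Let $\theta^\circ$ be a baseline parameter containing the strong effects, such as intercepts. Its active set $S^\circ$ may be empty. Let $J^\circ$ be the information at $\theta^\circ$, and let $s_1=s_0-|S^\circ|\ge1$.

**Condition 4** (Weak correlation). *(i) $p\ge n$, $s_0^2\log p=o(n)$, and the bounds of Condition 2 hold for $|S|\le\sqrt{n/\log p}$. (ii) The design and $\theta^\circ$ satisfy Condition 1 with $\tau=1$, and $\min_{j\in S^\circ}|\theta_j^\circ|\gg\sqrt{\log p/n}$. (iii) $J_{jk}^\circ=O(\sqrt{n\log p})$ uniformly over $j\in[p]\setminus S^\circ$ and $k\ne j$.*

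By Hoeffding's inequality, (iii) holds with high probability if the design entries outside $S^\circ$ are independent, bounded, centered and independent of the rest of the design.

Let $\Theta(b)$ be the set of $\theta$ that agree with $\theta^\circ$ on $\bar S^\circ$, satisfy $\|\theta-\theta^\circ\|_1\le(s_0^2\log p/n)^{1/4}$, and have exactly $s_1$ further nonzero coordinates, each with $\sqrt{J_{jj}^\circ}\,|\theta_j|\ge b$. Put
$$b^*=\sqrt{2\log p}+\sqrt{2\log s_1}.$$

**Theorem 3.** *Assume Condition 4 and fix $\varepsilon\in(0,1)$.*

*(i) For the prior with $\tau=1$ and $q/(1-q)=\sqrt n\,p^{-1-\varepsilon}$,*
$$\sup_{\theta_0\in\Theta((1+\varepsilon)b^*)}\mathbb E_{\theta_0}Q^*(S\ne S_0)\to0.$$

*(ii) If $\log^7p=o(n)$, then for every selector $\hat S$,*
$$\inf_{\theta_0\in\Theta((1-\varepsilon)b^*)}\mathbb P_{\theta_0}(\hat S=S_0)\to0.$$

In this setting, neither the mean-field factorization nor the augmentation costs anything in the leading constant. The next result concerns (3.1).

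**Theorem 4.** *Let $s_0\le p_X$ be a power of 4 dividing $n$. Suppose that $\tau\ge1$, $q\le1/2$, $pq=O(1)$, $\lambda\ge2\log n$, $s_0\lambda=o(n)$ and $s_0^2\lambda/n\to\infty$. There are treatments, $s_0$ orthogonal $\pm1$ predictive columns, and a parameter $\theta_0$ with these columns as its active set, such that Condition 1 holds, $\min_{j\in S_0}|\theta_{0j}|\gg\sqrt{\lambda/n}$, and*
$$Q^*(S=S_0)\le2/3+o_P(1).$$
*The remaining bounded columns are arbitrary.*

For example, take (3.2), $p=p_X=n=64^k$ and $s_0=n^{2/3}$. The columns constructed in the proof extend to a Hadamard matrix by a Kronecker product, so Condition 2 holds for every model size.

### 3.4 Extension to unknown variance

Now let the noise precision $\psi=\sigma_y^{-2}$ be unknown, with $\psi_0\in[1/K,K]$. As in Section 3.3 of Zhang and Shen (2025), give $\psi$ a fixed $\mathrm{Gamma}(a_0,b_0)$ prior independent of the other parameters, and a gamma variational factor. Append $\psi$ to $\theta$ and its index to every $\bar S$, and let $J$ and $J^\circ$ be the enlarged information matrices.

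**Theorem 5.** *Lemma 1 and Theorems 1–3 remain valid with unknown variance.*

## 4. Discussion

Mean-field VB can select the true structured mixture model at the optimal signal strength without approximating the posterior closely in KL divergence. Three limits should be noted. The results concern global optimizers of the ELBO, and do not show that coordinate ascent finds one. Our conditions are not nested with those of Zhang and Shen (2025), since we add explicit identifiability, boundedness and sparsity assumptions to obtain a statement on the whole parameter space. Finally, we do not settle the boundary $s_0^2\lambda\asymp n$, or whether the prior (3.2) needs the extra factor $\lambda^2$ in Remark 1 when $p$ grows faster than polynomially.

## Supplementary Materials

Write $s=s_0$, and let $n$ be large. Constants $c,C>0$ may change from line to line and depend only on $K$ and other fixed quantities. The objective $F$ is invariant under exchanging labels, so we assume $\alpha_{01}>\alpha_{02}$.

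Condition 3 gives $\lambda\ge\frac12\log n$ and $\log\{m/(pq)\}\le\lambda+1$, hence $s=o(m)$. Put
$$r=\sqrt{m\lambda/n},\qquad \epsilon_n=\sqrt m\,r\to0.$$
Call $u$ *sparse* if at most $m+s$ of its first $p$ coordinates are nonzero. Call $\theta$ *local* if $\theta-\theta_0$ is sparse with norm $O(r)$.

### S1 Proofs under known variance

#### S1.1 Proof of Lemma 1

Write $Q(S)$ for the mass of model $S$ under $Q\in\mathcal Q$, and $Q_S\in\mathcal Q_S$ for the conditional law. The functional $G_M$ is affine. The functional $G_A$ is an infimum of affine functionals, hence concave. The chain rule for KL therefore gives
$$F(Q)\ge\sum_SQ(S)\{F(Q_S)+\log Q(S)\}.\tag{S1}$$
Put $x=Q^*(S\ne S_0)$. Apply the log-sum inequality to the terms $S\ne S_0$, and use $(1-x)\log(1-x)\ge-x$. Since $F(Q^*)\le F_{S_0}+e^{-\lambda}$,
$$e^{-\lambda}\ge(1-x)\{F(Q^*_{S_0})-F_{S_0}\}+x\log\{x/(e\Sigma)\}.$$
The first term is nonnegative, so $x>e^2\Sigma$ forces $x\le e^{-\lambda}$. This proves the lemma. The last term is at least $-\Sigma$, so we also have
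$$(1-x)\{F(Q^*_{S_0})-F_{S_0}\}\le\Sigma+e^{-\lambda}.\tag{S2}$$
∎

#### S1.2 Likelihood estimates

Define $D_i\theta=(z_i^T\beta+\alpha_1,\ z_i^T\beta+\alpha_2,\ x_i^T\gamma)$ if $t_i=1$, and $D_i\theta=z_i^T\beta$ otherwise. For sparse $u$,
$$\|D_iu\|^2\le Cm\|u\|^2,\qquad cn\|u\|^2\le\sum_i\|D_iu\|^2\le Cn\|u\|^2.\tag{S3}$$
The lower bound follows from Condition 2, which includes $\|T\|^2\ge n/K$, and the identity
$$(b+a_1)^2+(b+a_2)^2=2\{b+(a_1+a_2)/2\}^2+(a_1-a_2)^2/2.$$

Write the density of $y_i$ as $f_\zeta$ with $\zeta=D_i\theta$. Put
$$\zeta_i^0=D_i\theta_0,\quad l_i(\zeta)=\log f_\zeta(y_i),\quad h_i^2(\zeta)=1-\int\sqrt{f_\zeta f_{\zeta_i^0}},\quad W_i=1+|y_i-z_i^T\beta_0|.$$
The $W_i$ are uniformly sub-Gaussian. For treated units, let $\hat\pi_i$ be the conditional probability of the first component given $y_i$.

**Lemma S1.** *Under Condition 1 there is a constant $r_0>0$ with the following properties.*

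*(a) $h_i^2(\zeta)\ge c\,(1\wedge\|\zeta-\zeta_i^0\|^2)$, provided $\zeta_1\ge\zeta_2$ if $t_i=1$. The information $\mathcal I_i$ about $\zeta$ at $\zeta_i^0$ has eigenvalues in $[c,C]$.*

*(b) On $\|\zeta-\zeta_i^0\|\le2r_0$, we have $\|\nabla l_i\|\le CW_i$, while $\nabla\hat\pi_i$ and the derivatives of $l_i$ of orders 2, 3 and 4 are bounded by $C$.*

*(c) $|l_i(\zeta)|\le C(W_i+\|\zeta-\zeta_i^0\|)^2$ for all $\zeta$.*

*Proof.* Only treated units need an argument. After translation by $z_i^T\beta_0$, the vector $\zeta_i^0$ lies in a fixed compact set on which $\zeta_1-\zeta_2\ge1/K$.

(a) We use the standard identifiability argument for finite mixtures (Chen, 1995). If the bound fails, there are true values $\zeta^{0,k}\to\zeta^0$ and points $\zeta^k$ along which $h^2/(1\wedge\|\zeta^k-\zeta^{0,k}\|^2)\to0$. Then $f_{\zeta^k}\to f_{\zeta^0}$ in total variation, and characteristic functions show that the two-point mixing laws converge weakly. The limit has two distinct atoms of positive weight, so the ordering forces $\zeta^k\to\zeta^0$.

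Let $e$ be a limit point of $(\zeta^k-\zeta^{0,k})/\|\zeta^k-\zeta^{0,k}\|$. Fatou's lemma gives $e^T\nabla f_{\zeta^0}\equiv0$. But the Fourier transforms of the three partial derivatives are nonzero multiples of $e^{-x^2/2}$ times
$$xe^{\mathrm ix\zeta_1^0},\qquad xe^{\mathrm ix\zeta_2^0},\qquad e^{\mathrm ix\zeta_1^0}-e^{\mathrm ix\zeta_2^0},$$
which are linearly independent. This is a contradiction. The same independence, with continuity and compactness, bounds $\mathcal I_i$.

(b) With $g=\zeta_3+(\zeta_1-\zeta_2)\{y_i-(\zeta_1+\zeta_2)/2\}$,
$$l_i=\log\varphi(y_i-\zeta_2)-\log(1+e^{\zeta_3})+\log(1+e^g),\qquad\hat\pi_i=\pi(g).$$
For small $r_0$ we have $|g|\ge cW_i-C$ and $\|\nabla g\|\le CW_i$, and $\nabla^2g$ is constant. In a derivative of $\log(1+e^g)$ of order at least two, every term containing $\nabla g$ also contains a derivative of $\pi$ at $g$. That derivative is $O(e^{-|g|})$, which absorbs all powers of $W_i$. The same applies to $\nabla\hat\pi_i$.

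(c) A mixture density lies between its two component densities. ∎

Since $J=\sum_iD_i^T\mathcal I_iD_i$, we have $u^TJu\asymp n\|u\|^2$ for sparse $u$. Put $\xi=\nabla\ell(\theta_0)$ and $H=-\nabla^2\ell(\theta_0)$. The scores are centered and uniformly sub-exponential, so for small $a$,
$$\mathbb Ee^{a^T\nabla l_i(\zeta_i^0)}\le1+\tfrac12a^T\mathcal I_ia+C\|a\|^3.$$
If $u$ is sparse, $u^TJu\le1$ and $0\le x\le C\sqrt{m\lambda}$, then $\|xD_iu\|\le C\epsilon_n$. Uniformly over such $u$ and $x$, it follows that
$$\mathbb Ee^{xu^T\xi}\le e^{(1+o(1))x^2/2},\qquad\mathbb P(u^T\xi>x)\le e^{-(1-o(1))x^2/2}.\tag{S4}$$

Let $\Delta$ equal $J_{II}^{-1}\xi_I$ on $I$ and zero elsewhere. Put $\tilde\theta=\theta_0+\Delta$ and $\bar\xi=\xi-J\Delta$, so that $\bar\xi_I=0$ and $\bar\xi_A$ has covariance $J_{A|I}$. Let $\mathcal H(\theta)=\sum_ih_i^2(D_i\theta)$. Let $\Pi'$ be $\Pi$ with all Gaussian variances doubled.

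**Lemma S2.** *On an event $\mathcal E$ of probability at least $1-Ce^{-\lambda}$, we have $\sum_iW_i^2\le Cn$, $\|\Delta\|\le C\sqrt{s\lambda/n}$, and*
$$\int e^{\ell/2+\mathcal H}d\Pi'\le e^\lambda,\qquad\int_{|S|>m}e^\ell d\Pi\le e^\lambda(epq/m)^m.\tag{S5}$$
*On $\mathcal E$, for all local $\theta$ and sparse $u$,*
$$-u^T\nabla^2\ell(\theta)u=\{1+O(\epsilon_n)\}\,u^TJu.\tag{S6}$$
*On $\mathcal E$, for all $A\subseteq[p]\setminus S_0$ with $|A|\le m$ and all $u$ supported on $A\cup I$,*
$$|u^T\nabla\ell(\tilde\theta)-u_A^T\bar\xi_A|\le Cs\lambda\sqrt{1+|A|}\,\|u\|.\tag{S7}$$

*Proof.* The bound on $\sum_iW_i^2$ fails with probability at most $e^{-n}$, by a Chernoff bound. Markov's inequality gives (S5), because $\mathbb Ee^{\ell/2}\le e^{-\mathcal H}$, $\mathbb Ee^\ell=1$ and $\Pi(|S|>m)\le(epq/m)^m$.

Each coordinate of $D_i\Delta$ has the form $u^T\xi$ with $u^TJu\le Cs/n$. Apply (S4), Hoeffding's inequality and union bounds, using $p\le e^\lambda$ and $n\le e^{2\lambda}$. With the required probability,
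$$\|\xi\|_\infty\le C\sqrt{n\lambda},\qquad\max_i\|D_i\Delta\|\le C\sqrt{s\lambda/n},\qquad\max_{j,k}|H_{jk}-J_{jk}|\le C\sqrt{n\lambda}.$$
The first inequality gives the bound on $\|\Delta\|$.

The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) states that independent centered symmetric $d\times d$ matrices with deterministic bounds $M_i^2\preceq B_i$ satisfy
$$\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge x\Big)\le2d\exp\Big\{-\frac{x^2}{8\|\sum_iB_i\|}\Big\}.$$
For the summands of $(H-J)_{II}$, Lemma S1(b) allows $B_i=Cs(D_i^TD_i)_{II}$. Hence $\|(H-J)_{II}\|\le C\sqrt{ns\lambda}$ with the required probability.

For (S6), note that $|u^T(H-J)u|\le C\sqrt{n\lambda}\|u\|_1^2\le C\epsilon_nn\|u\|^2$. Moving from $\theta_0$ to a local $\theta$ changes each $D_i\theta$ by $O(\epsilon_n)$. By Lemma S1(b) and (S3), it changes the quadratic form by $O(\epsilon_nn\|u\|^2)$.

For (S7), write $\nabla\ell(\tilde\theta)=\bar\xi+(J-H)\Delta+R$. Taylor's theorem gives
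$$|u^TR|\le C\sum_i\|D_iu\|\|D_i\Delta\|^2\le C\max_i\|D_i\Delta\|\,n\|u\|\|\Delta\|\le Cs\lambda\|u\|.$$
The $I$-block of $(J-H)\Delta$ has norm at most $C\sqrt{ns\lambda}\|\Delta\|\le Cs\lambda$. Each other coordinate is at most $C\sqrt{n\lambda}\|\Delta\|_1\le Cs\lambda$ in absolute value. ∎

#### S1.3 The objective within one model

Let $Q\in\mathcal Q_S$ have mean $\mu$ and variances $v_j$, and put $V=\sum_{j\in\bar S}v_j$. Let $\tau_j$ be $\tau$ or $\sigma_\alpha$, as appropriate. Then
$$\mathrm{KL}(Q\|\Pi)=c_n+\lambda|S|+\frac12\sum_{j\in\bar S}\Big\{\frac{\mu_j^2+v_j}{\tau_j^2}-1-\log(nv_j)\Big\},\tag{S8}$$
where $c_n=-p\log(1-q)+\log(n\sigma_\alpha^2)\le2pq+C\lambda$.

The optimal factors for $\delta_i$ and $\omega_i$ are proportional to the exponentiated $Q$-expectations of the augmented log-likelihood (see Durante and Rigon, 2019). Substituting them, with $\Lambda(a)=\log\cosh(\sqrt a/2)$ and $u_i=x_i^T\mu^\gamma$, gives
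$$\begin{aligned}G_A(Q)=-\ell(\mu)&+\frac12\sum_{i,j}z_{ij}^2v_j^\beta+\sum_i\Big\{\Lambda\Big(u_i^2+\sum_jx_{ij}^2v_j^\gamma\Big)-\Lambda(u_i^2)\Big\}\\&-\sum_{i:t_i=1}\log\big\{\hat\pi_ie^{-v_{\alpha_1}/2}+(1-\hat\pi_i)e^{-v_{\alpha_2}/2}\big\}.\end{aligned}\tag{S9}$$
Here $\hat\pi_i$ is evaluated at $\mu$. The function $\Lambda$ is smooth on $[0,\infty)$, with $0<\Lambda'\le1/8$.

Both objectives satisfy $\partial G/\partial v_j\le Cn$ everywhere. For $G_A$ this follows from (S9). For $G_M$ the derivative equals $-\frac12E_Q\partial_j^2\ell$. Each log-density is a log-sum-exp of two functions whose second derivatives in $\theta_j$ are at least $-C$, so it has the same lower bound.

This has two consequences. First, by (S8), there is $c_*>0$ such that raising any smaller $v_j$ to $c_*/n$ decreases $F$. In computing $F_S$ we may therefore impose the *variance floor* $\min_jv_j\ge c_*/n$. Second, $G(Q)\le-\ell(\mu)+CnV$. Taking $\mu=\theta_0$ and $v_j=1/n$ gives
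$$F_{S_0}\le c_n+\lambda s+Cs\le2pq+Cs\lambda.\tag{S10}$$

**Lemma S3.** *On $\mathcal E$, let $|S|\le m$, and let $Q\in\mathcal Q_S$ obey the variance floor and $F(Q)\le3m\lambda$. After exchanging the labels of $Q$ if necessary, $\|\mu-\theta_0\|^2+V\le Cr^2$.*

*Proof.* We adapt the change of measure used for fractional posteriors by Alquier and Ridgway (2020) and Yang, Pati and Bhattacharya (2020). The Donsker–Varadhan inequality and (S5) give $E_Q(\ell/2+\mathcal H)\le\mathrm{KL}(Q\|\Pi')+\lambda$. Also $E_Q\ell\ge\mathrm{KL}(Q\|\Pi)-F(Q)$. Therefore
$$\begin{aligned}E_Q\mathcal H&\le\mathrm{KL}(Q\|\Pi')-\tfrac12\mathrm{KL}(Q\|\Pi)+\tfrac12F(Q)+\lambda\\&\le-\tfrac12\log\Pi(S)+\tfrac14\sum_{j\in\bar S}\log(4\tau_j^2/v_j)+\tfrac12F(Q)+\lambda.\end{aligned}\tag{S11}$$
The terms in $\mu_j^2+v_j$ cancel because $\Pi'$ has doubled variances. By the floor, the right side is at most $Cm\lambda$.

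Suppose that $\alpha_1\ge\alpha_2$ and $u=\theta-\theta_0$ is sparse. Lemma S1(a) and (S3) give
$$\mathcal H(\theta)\ge\frac{c\sum_i\|D_iu\|^2}{1\vee Cm\|u\|^2}\ge cn\big(\|u\|^2\wedge m^{-1}\big).$$
By symmetry, $\mathcal H(\theta)\ge cn\{\mathrm{dist}(\theta,\theta_0)^2\wedge m^{-1}\}$ holds $Q$-almost surely. Since $r^2=o(1/m)$, Markov's inequality gives $Q\{\mathrm{dist}(\theta,\theta_0)\le\bar r\}\ge3/4$ with $\bar r=Cr$. After exchanging labels if necessary, $Q(\|\theta-\theta_0\|\le\bar r)\ge3/8$. A Gaussian integral now yields
$$\frac3{8e}\le E_Qe^{-\|\theta-\theta_0\|^2/\bar r^2}\le\Big(1+\frac{2V}{\bar r^2}\Big)^{-1/2}\exp\Big\{-\frac{\|\mu-\theta_0\|^2}{\bar r^2+2V}\Big\}.$$
This bounds first $V$ and then $\|\mu-\theta_0\|^2$. ∎

**Lemma S4.** *On $\mathcal E$, let $|S|\le m$, and let $Q\in\mathcal Q_S$ satisfy $\|\mu-\theta_0\|^2+V\le Cr^2$. Then*
$$G(Q)=-\ell(\mu)+\frac12\sum_{j\in\bar S}d_j(\mu)v_j+O(nV^2).$$
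*The functions $d_j$ do not depend on $S$, and*
$$|d_j(\mu)|\le Cn,\qquad|d_j(\mu)-d_j(\tilde\theta)|\le Cn\|\mu-\tilde\theta\|.$$
*Moreover, $d_j(\mu)\ge cn$ for $j\le p$, and for all $j$ under the marginal objective.*

*Proof.* For $G_M$, put $e=\theta-\mu$ and expand $l_i$ to third order at $D_i\mu$. The remainder is at most $CW_i^2\|D_ie\|^4$. This follows from Lemma S1(b) if $\|D_ie\|\le r_0$. Otherwise it follows by bounding $l_i$ and its Taylor polynomial separately, using (b) and (c).

Odd moments vanish, and $E_Q\|D_ie\|^4\le CV^2$ because $D_i$ has bounded entries. This gives the expansion with $d_j=-\partial_j^2\ell$, and (S6) gives $d_j\asymp n$.

For $G_A$, expand (S9) in $v$. The coefficients $d_j$ for $\beta$, $\gamma$, $\alpha_1$ and $\alpha_2$ are, respectively,
$$\sum_iz_{ij}^2,\qquad2\sum_ix_{ij}^2\Lambda'(u_i^2),\qquad\sum_{i:t_i=1}\hat\pi_i,\qquad\sum_{i:t_i=1}(1-\hat\pi_i).$$
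Since $|u_i|\le K+o(1)$, the bounds on their size follow from Condition 2.

In both cases, each summand of $d_j$ is Lipschitz in $(D_i\mu,x_i^T\mu^\gamma)$, by Lemma S1(b) and the smoothness of $\Lambda$. Cauchy–Schwarz and Condition 2 give the stated Lipschitz bound. ∎

#### S1.4 Proof of Theorem 2

*Step 1: negligible models.* Work on $\mathcal E$. An ELBO is at most the log-evidence, so $e^{-F_S}$ is at most the integral of $e^\ell d\Pi$ over model $S$. By (S5), (S10) and Condition 3, the models with $|S|>m$ contribute at most
$$\exp\big[-m\log\{m/(pq)\}+m+2pq+Cs\lambda\big]\le e^{-\lambda}$$
to $\Sigma$. There are at most $(p+1)^m\le e^{2m\lambda}$ models with $|S|\le m$. Those among them with $F_S\ge3m\lambda$ contribute at most $e^{-m\lambda+2pq+Cs\lambda}\le e^{-\lambda}$.

*Step 2: comparison with the true model.* Take any remaining $S\ne S_0$. Put $A=S\setminus S_0$, $B=S_0\setminus S$ and $k=|A|+|B|\ge1$. To bound $F_S$ from below, it suffices to consider $Q\in\mathcal Q_S$ satisfying the conclusion of Lemma S3.

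Define $Q'\in\mathcal Q_{S_0}$ to have mean $\tilde\theta$, the *same variances as $Q$* on $\bar S\cap I$, and variances $1/n$ on $B$. Put $u=\mu-\tilde\theta$. Lemma S4 applies to both laws, with remainders $O(nr^4)=o(\lambda)$. Together with (S8), it shows that $F(Q)-F(Q')$ equals $\lambda(|A|-|B|)+\ell(\tilde\theta)-\ell(\mu)+o(\lambda)$ plus four further contributions.

- On $\bar S\cap I$, the variance terms of (S8) cancel. Those of $G$ contribute at least $-CnV\|u\|\ge-Cm\lambda\|u\|$.
- The variance terms of each $j\in A$ contribute at least $\frac12\{cnv_j-1-\log(nv_j)\}\ge-C$.
- The variance terms of each $j\in B$ contribute at least $-C$.
- By convexity and Condition 1(ii), the mean terms of (S8) contribute at least $\sum_j\tilde\theta_ju_j/\tau_j^2\ge-C\sqrt s\|u\|$.

The segment from $\tilde\theta$ to $\mu$ is local, so (S6) and (S7) give
$$\ell(\tilde\theta)-\ell(\mu)\ge-u_A^T\bar\xi_A-Cs\lambda\sqrt k\|u\|+\tfrac12(1-C\epsilon_n)u^TJu.$$
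All the errors that are linear in $\|u\|$ are bounded by
$$Cm\lambda\sqrt k\|u\|=C\epsilon_n\sqrt{k\lambda}\,\sqrt n\|u\|\le C\epsilon_n(k\lambda+u^TJu).$$
Since $F(Q')\ge F_{S_0}$, we obtain, with the deterministic sequence $\epsilon'=C(\epsilon_n+1/\lambda)\to0$,
$$F(Q)-F_{S_0}\ge\lambda(|A|-|B|)-\epsilon'k\lambda-u_A^T\bar\xi_A+\tfrac12(1-\epsilon')u^TJu.$$
Now use (3.3), minimize over $u_A$, and note that $u_j=-\tilde\theta_j$ on $B$. With $\chi_A^2=\bar\xi_A^TJ_{A|I}^{-1}\bar\xi_A$, this gives $e^{F_{S_0}-F_S}\le\mathsf a_A\prod_{j\in B}\mathsf b_j$, where $\mathsf a_\emptyset=1$ and
$$\mathsf a_A=\exp\Big\{\frac{\chi_A^2}{2\rho(1-\epsilon')}-(1-\epsilon')\lambda|A|\Big\},\qquad\mathsf b_j=\exp\Big\{(1+\epsilon')\lambda-\frac{1-\epsilon'}2w_j\tilde\theta_j^2\Big\}.$$
Put $\Xi=\sum_{1\le|A|\le m}\mathsf a_A+\sum_{j\in S_0}\mathsf b_j$. Summing over $A$ and $B$ shows that $\Sigma\le2e^{-\lambda}+e^\Xi-1$ on $\mathcal E$. Consequently,
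$$\mathbb E(\Sigma\wedge1)\le Ce^{-\lambda}+2\sum_{1\le|A|\le m}\mathbb E(\mathsf a_A\wedge1)+2\sum_{j\in S_0}\mathbb E(\mathsf b_j\wedge1).\tag{S12}$$

*Step 3: false inclusions.* Fix $0<\rho'<\rho$, and choose $\eta>0$ with $(1-\eta)^3>\rho'/\rho$. Every unit linear combination of $J_{A|I}^{-1/2}\bar\xi_A$ has the form $u^T\xi$, with $u$ sparse and $u^TJu=1$. An $\eta$-net of the sphere and (S4) give
$$\mathbb P(\chi_A>x)\le(3/\eta)^{|A|}e^{-(1-\eta)^3x^2/2},\qquad0\le x\le\sqrt{2m\lambda}.$$
We also have
$$\mathsf a_A\wedge1\le(\mathsf a_A\wedge1)^{\rho'}\le e^{-\rho'(1-\epsilon')\lambda|A|}\exp\Big\{\frac{\rho'(\chi_A^2\wedge2m\lambda)}{2\rho(1-\epsilon')}\Big\}.$$
Integrating the tail bound yields $\mathbb E(\mathsf a_A\wedge1)\le\{Ce^{-\rho'(1-\epsilon')\lambda}\}^{|A|}$. The sum over $A$ is thus at most $e^{x_n}-1$, where $x_n=Cpe^{-\rho'(1-\epsilon')\lambda}$. This is at most $2x_n$ if $x_n\le1$. If $x_n>1$, then $\mathbb E(\Sigma\wedge1)\le x_n$ trivially.

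*Step 4: false exclusions.* Put $Y=\mathrm{sign}(\theta_{0j})\sqrt{w_j}\,\tilde\theta_j$ and $x=(1-\epsilon')\sqrt{2\nu_j}$. We have $\lambda-Y^2/2\le\sqrt{2\lambda}(\sqrt{2\lambda}-Y)$ and $0\le x\le(1-\epsilon')\sqrt{2\lambda}$. Hence
$$\mathsf b_j\wedge1\le e^{2\epsilon'\lambda}e^{x(\sqrt{2\lambda}-Y)}\le e^{2\epsilon'\lambda-x\sqrt{2\nu_j}}\exp\{-x\,\mathrm{sign}(\theta_{0j})\sqrt{w_j}\,\Delta_j\}.$$
Taking $u$ in (3.3) to be the $j$th column of $J_{II}^{-1}$ shows that $\mathrm{Var}(\sqrt{w_j}\Delta_j)=w_j(J_{II}^{-1})_{jj}\le1$. So (S4) gives $\mathbb E(\mathsf b_j\wedge1)\le e^{-\nu_j+o(\lambda)}$, uniformly in $j$.

Insert Steps 3 and 4 in (S12). Since $\rho'<\rho$ was arbitrary,
$$\mathbb E(\Sigma\wedge1)\le e^{o(\lambda)}\Big(pe^{-\rho\lambda}+\sum_{j\in S_0}e^{-\nu_j}\Big).\tag{S13}$$
Lemma 1 completes the proof. ∎

#### S1.5 Proof of Theorem 1

For $u$ as in (3.3), we have both $u^TJu\ge u_A^TJ_{A|I}u_A$ and $u^TJu\ge cn\|u\|^2$, with $c$ depending only on $K$. So (3.3) holds with $w_j=(1-\rho)cn$. Theorem 2, with $\nu_j=\lambda$ and $C_0=\sqrt{8/c}$, gives the first claim.

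For the second claim, (S13) shows that $\Sigma=o_P(1)$. By (S2) and (S10), $F(Q^*_{S_0})\le c_n+\lambda s+Cs$ with probability tending to one. Raise the variances of $Q^*_{S_0}$ to the floor, which can only decrease $F$ and increase $V$. Lemma S3 then applies.

Use $G\ge G_M$, the marginal case of Lemma S4, (S6) and (S8). Since $nV^2=o(nV)$, we obtain
$$cn\|\mu-\theta_0\|^2-\|\xi_I\|\,\|\mu-\theta_0\|+\tfrac12\sum_{j\in I}\{cnv_j-\log(nv_j)\}\le Cs.$$
Now $\mathbb E\|\xi_I\|^2\le Cns$ and $cx-\log x\ge cx/2-C$. Therefore $\|\mu-\theta_0\|^2+V=O_P(s/n)$, and Markov's inequality under $Q^*_{S_0}$ finishes the proof. ∎

### S2 Proofs of the sharpness results

#### S2.1 Proof of Theorem 3

The stated prior has $\lambda=(1+\varepsilon)\log p$. With $m$ from Remark 1, Conditions 1–3 hold along any sequence $\theta_0\in\Theta(b)$, after enlarging $K$.

We have $\max_i\|D_i(\theta_0-\theta^\circ)\|\to0$, and the information of one observation is continuous and uniformly positive definite. Thus $u^TJu=\{1+o(1)\}u^TJ^\circ u$. For sparse $u$, the entries in Condition 4(iii) contribute $O(m\sqrt{n\log p})\|u\|^2=o(n)\|u\|^2$. Hence, uniformly in sparse $u$,
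$$u^TJu=\{1+o(1)\}\Big\{\sum_{j\in[p]\setminus S^\circ}J_{jj}^\circ u_j^2+u_{\bar S^\circ}^TJ^\circ_{\bar S^\circ\bar S^\circ}u_{\bar S^\circ}\Big\}.\tag{S14}$$

(i) Fix $\rho\in(1/(1+\varepsilon),1)$. Since $J_{A|I}\preceq J_{AA}$, (S14) gives (3.3) with $w_j=\{1-o(1)\}J_{jj}^\circ$ on $S_0\setminus S^\circ$ and $w_j=cn$ on $S^\circ$. On $S^\circ$ take $\nu_j=\lambda$. On $S_0\setminus S^\circ$,
$$\sqrt{w_j}|\theta_{0j}|\ge\sqrt{2\lambda}+\sqrt{2\log s_1}+(\varepsilon/3)\sqrt{2\log p},$$
so we may take $\nu_j=\log s_1+(\varepsilon^2/9)\log p\le\lambda$. Theorem 2 bounds the error by
$$p^{o(1)}\big(p^{1-\rho(1+\varepsilon)}+p^{-\varepsilon}+p^{-\varepsilon^2/9}\big)\to0.$$
The sequence $\theta_0$ was arbitrary, so the convergence is uniform.

(ii) Put $b=(1-\varepsilon)b^*$, and let $e_j$ be the coordinate vectors. For $U\subseteq[p]\setminus S^\circ$ with $|U|=s_1$, define
$$\theta^U=\theta^\circ+b\sum_{j\in U}e_j/\sqrt{J_{jj}^\circ}\in\Theta(b).$$
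For uniformly distributed $U$, maximum likelihood has the largest average probability of recovery. It therefore suffices to show, uniformly in $U$, that under $\theta_0=\theta^U$ another set has strictly larger likelihood with probability tending to one.

Put $\xi_j'=\xi_j/\sqrt{J_{jj}^\circ}$. By (S6) and (S14), on $\mathcal E$, exchanging $j\in U$ for $k\in[p]\setminus S_0$ changes the log-likelihood by
$$b(\xi_k'-\xi_j')-\{1+o(1)\}b^2.\tag{S15}$$
By (S14), these $\xi'_j$ and $\xi_k'$ have variances $1+o(1)$ and correlations $o(1)$, uniformly.

We use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It concerns independent centered vectors in $\mathbb R^d$ with uniformly sub-exponential coordinates whose average variances are bounded below. It states that rectangle probabilities for the normalized sum and for the Gaussian vector with the same covariance differ by $O[\{\log^7(dn)/n\}^{1/6}]$.

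We may thus treat the $\xi_j'$ as Gaussian. Slepian's inequality, with an equicorrelated comparison vector of correlation $o(1)$, then gives
$$\max_{k\in[p]\setminus S_0}\xi_k'\ge\sqrt{2\log p}-o_P(\sqrt{\log p}),\qquad\max_{j\in U}(-\xi_j')\ge\sqrt{2\log s_1}-o_P(\sqrt{\log p}).$$
The maximum of (S15) is therefore at least $b\{\varepsilon b^*-o_P(b^*)\}$, which is positive with probability tending to one. ∎

#### S2.2 Proof of Theorem 4

The assumptions imply $s\to\infty$. Write $s=4^k$ and $N=n/s$. The matrix $M=(\mathbf 1\mathbf 1^T-2\mathbf I_4)^{\otimes k}$ has entries $\pm1$ and satisfies $MM^T=s\mathbf I$ and $M\mathbf 1=\sqrt s\,\mathbf 1$.

Form the active columns by repeating each row of $M$ in a group of $N$ units. Take $t_i=1$, $\beta_0=0$, $\alpha_0=(1,-1)$, and $\gamma_0=\mathbf 1/\sqrt s$ on these columns. Then $x_i^T\gamma_0=1$ for all $i$, and $s^{-1/2}\gg\sqrt{\lambda/n}$.

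*A cheaper model.* Let $M_1$ be the first row of $M$, and put $\gamma'=\gamma_0-M_1/\sqrt s$. Most entries of $M_1$ are positive, so $\gamma'$ has at most $s/2$ nonzero entries. The parameter $\theta'=(0,\gamma',\alpha_0)$ changes the mixing weight only in the first group.

Both mixture densities lie between $\varphi(y-1)$ and $\varphi(y+1)$. So $-\ell(\theta')$ is at most the sum of $2|y_i|$ over that group, which is $O_P(N)=o_P(s\lambda)$. Use (S8) and $G\le-\ell(\mu)+CnV$, with $\mu=\theta'$ and $v_j=1/n$, to get
$$F(Q^*)\le\{1/2+o_P(1)\}s\lambda.\tag{S16}$$

*The cost of the true model.* Consider $Q\in\mathcal Q_{S_0}$ with the variance floor and $F(Q)\le s\lambda$. The derivation of (S11) uses neither Condition 2 nor the sparsity part of Condition 3. With probability tending to one, it gives $E_Q\mathcal H\le Cs\lambda$ for all such $Q$.

Under $Q$, each $x_i^T\gamma$ is normal with variance $V_\gamma=\sum_{j\in S_0}v_j$. It is farther than $\sqrt{V_\gamma}/4$ from both $1$ and $-1$ with probability at least $1/2$. Lemma S1(a), applied in either labelling, gives $E_Q\mathcal H\ge cn(1\wedge V_\gamma)$. Since $s\lambda=o(n)$, we get $V_\gamma\le Cs\lambda/n$. By Jensen's inequality,
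$$\mathrm{KL}(Q\|\Pi)\ge s\lambda-\tfrac s2\{1+\log(nV_\gamma/s)\}\ge\{1-o(1)\}s\lambda.$$

We bound the likelihood by integrating its supremum, following Shtarkov (1987). Within model $S_0$,
$$L_n(\theta)=\sum_\delta P_\gamma(\delta)\prod_i\varphi(y_i-\alpha_{2-\delta_i}),$$
where $P_\gamma$ is the law of the labels. Since $P_\gamma(\delta)$ depends on $\delta$ only through the $s$ group counts, $\sum_\delta\sup_\gamma P_\gamma(\delta)\le(N+1)^s$.

For fixed $\delta$, the mean vector ranges over a subspace of dimension at most two. Splitting $y$ along this subspace shows that $\int_{\|y\|\le n}\sup_\alpha\prod_i\varphi(y_i-\alpha_{2-\delta_i})\,dy\le n^2$. Thus $\mathbb E[\sup e^\ell\,1\{\|y\|\le n\}]\le n^2(N+1)^s$, with the supremum over model $S_0$. With probability tending to one,
$$\sup\ell\le s\log(N+1)+3\log n\le\{1/4+o(1)\}s\lambda,$$
where we used $N\le\sqrt{n\lambda}$ and $\lambda\ge2\log n$. Since $G\ge-\sup\ell$, it follows that $F_{S_0}\ge\{3/4-o_P(1)\}s\lambda$.

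Finally, $\sum_Se^{-F_S}\le\int e^\ell d\Pi=O_P(1)$. So (S1) and the log-sum inequality give $F(Q^*)\ge Q^*(S=S_0)F_{S_0}-O_P(1)$. Comparison with (S16) proves the theorem. ∎

### S3 Proof of Theorem 5

The proof of Lemma 1 is unchanged. Append $\psi$ to each $D_i\theta$, which preserves (S3). Write the variational factor as $\mathrm{Gamma}(a,a/\bar\psi)$. Include its mean $\bar\psi$ in $\mu$ and its variance $v_\psi=\bar\psi^2/a$ in $V$. We verify each step that changes.

*Lemma S1.* In (a), convergence of the characteristic functions bounds $1/\psi^k$. Along a subsequence, the variances converge and the mixing laws converge to a law with at most two atoms. The characteristic function of such a law has periodic modulus, so the limiting variance must be the true one. The additional partial derivative has Fourier transform proportional to $x^2$ times that of $f_{\zeta^0}$, so linear independence persists. The same argument covers untreated units.

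In (b), the second term of $g$ is multiplied by $\psi$. Now $\|\nabla l_i\|\le CW_i^2$, and the mixed second derivatives in $\psi$ and a mean are at most $CW_i$. All other bounds in (b) are unchanged. The bound in (c) becomes
$$C\{|\log\psi|+(1+\psi)(W_i+\|\zeta-\zeta_i^0\|)^2\}.$$

*Lemma S2.* The scores remain sub-exponential and the Hessian summands are sub-Gaussian, so (S4) and the entrywise bounds hold. The new row and column add at most $C\sqrt{ns\lambda}$ to $\|(H-J)_{II}\|$. Under $\Pi'$, take $\psi\sim\mathrm{Gamma}(a_0/2,b_0/4)$.

*The floor and (S10).* The gamma factor contributes $k_0(a)-a_0\log\bar\psi+b_0\bar\psi$ to the KL divergence. By Stirling's formula, $k_0(a)=\frac12\log a+O(1)$ for $a\ge1$.

Put $a^*=a_0+n/2$ and fix $\bar\psi$. This KL contribution minus $\frac n2E_Q\log\psi$ equals
$$\mathrm{KL}\{\mathrm{Gamma}(a,a/\bar\psi)\,\|\,\mathrm{Gamma}(a^*,a^*/\bar\psi)\}$$
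plus a function of $\bar\psi$. For the augmented objective, the rest of $F$ does not depend on $a$. For the marginal objective it is nondecreasing in $a$. Indeed, $\ell-\frac n2\log\psi$ is convex in $\psi$, and gamma laws with a common mean decrease in convex order as the shape grows.

We may therefore impose $a\le a^*$. For the Gaussian factors, $\partial G/\partial v_j\le Cn(1+\bar\psi)$, so we may also impose $v_j\ge c_*/\{n(1+\bar\psi)\}$.

At $\mu=\theta_0$, $a=n$ and $v_j=1/n$, Jensen's inequality gives $G\le Cs+\frac n2(\log\bar\psi-E_Q\log\psi)\le Cs$. Hence (S10) holds after adding $\frac12\log n$ to $c_n$.

*Lemma S3.* The density of $\log\psi$ under $Q$ is at most $a^ae^{-a}/\Gamma(a)\le\sqrt a$. So the gamma factor contributes at most $\frac14\log a+C-b_0\bar\psi/4$ to $\mathrm{KL}(Q\|\Pi')-\frac12\mathrm{KL}(Q\|\Pi)$. The weaker floor adds at most $\frac14(m+2)\log(1+\bar\psi)$. Their sum is at most $C(\log n+m\log m)\le Cm\lambda$.

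As before, we obtain $Q(\|\theta-\theta_0\|\le\bar r)\ge3/8$, which localizes the Gaussian factors. The density bound then forces $1/a\le Cr^2$. By Chebyshev's inequality, $|\psi/\bar\psi-1|\le2/\sqrt a$ with probability at least $3/4$. The two events intersect, so $|\bar\psi-\psi_0|\le Cr$ and $v_\psi\le Cr^2$.

*Lemma S4.* For $G_M$, the Taylor remainder is at most $CW_i^2(1+|\log\psi|)\|D_ie\|^4$. Its expectation is at most $CW_i^2V^2$, by Cauchy–Schwarz. The only nonzero third moment is $E_Q(\psi-\bar\psi)^3=2v_\psi^2/\bar\psi=O(V^2)$.

For $G_A$, the variances of $\beta$ and $\alpha$ in (S9) are multiplied by $\bar\psi$, and there is the additional term
$$\tfrac n2(\log\bar\psi-E_Q\log\psi)=nv_\psi/(4\bar\psi^2)+O(nv_\psi^2).$$
So Lemma S4 holds for both objectives.

*Theorems 1–3.* In Step 2 of Section S1.4, give $Q'$ the gamma factor with the same shape $a$ and with mean taken from $\tilde\theta$. The KL contribution changes by $O(\|u\|)$, and $v_\psi$ changes by $O(V\|u\|)$. The resulting change in $F$ is absorbed by the existing error $Cm\lambda\|u\|$.

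In Section S1.5, the gamma KL contribution is $\frac12\log n-\frac12\log(nv_\psi)+O(1)$, which has the form of the Gaussian terms in (S8). The remaining steps, and Section S2.1, use only the estimates just verified. ∎
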